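# Average Discrepancy for Active Learning: The Pool Size Sets the Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** An active learner can choose its queries by minimizing a generalization bound. Viering, Krijthe and Loog argued, for the squared loss, that this bound should describe an average case, and they asked for a bound of the same type for the zero-one loss. We determine how small such a bound can be for linear classifiers in dimension $d\ge2$. Let $n$ queries be chosen from a pool of $N=\lceil n^\gamma\rceil$ objects, $\gamma>1$, drawn from a smooth positive density on a cube. If $\gamma<d$, the smallest average generalization gap is $n^{-1/2}N^{-1/(2d)}$ up to logarithmic factors. If $\gamma\ge d$, it is $n^{-1+o(1)}$. Our main result is the lower bound, which holds for all query sets at once and for every bounded density. In contrast, the best values of the worst-case Discrepancy and of the Maximum Mean Discrepancy (MMD) are $n^{-1/2-1/(2d)+o(1)}$ for every $\gamma$. We deduce that every minimizer of the Discrepancy misses the best average gap by a power of $n$.

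## 1 Introduction

Labels usually cost much more than the objects they describe. In pool-based active learning, a learner sees a large unlabeled pool and picks a small part of it for labeling. One way to pick is to bound the difference between the loss on the pool and the loss on the queries, and to minimize that bound. The MMD [7] and the Discrepancy [3, 12] both give objectives of this kind.

Viering, Krijthe and Loog [16] compared these objectives for the squared loss. They introduced the Nuclear Discrepancy, which bounds the absolute gap averaged over a uniform prior, and found that it selects better queries than the worst-case Discrepancy. They suspected that the Discrepancy is too pessimistic for the zero-one loss as well, and left an average-case bound for that loss as an open problem. We ask how much such a bound can gain.

For linear classifiers, the closest earlier work is in geometric discrepancy theory. The worst-case and root-mean-square errors of the best $n$ points have order $n^{-1/2-1/(2d)}$ [1, 13, 14]. The mean absolute error can be far smaller. Using grids, Beck and Chen [2] in the plane and Chen and Travaglini [8] in the cube obtained $O(n^{-1}\log^d n)$ for the uniform distribution. These constructions place their points freely, whereas an active learner must take its points from a random pool. For that problem we know of no earlier lower bound beyond the elementary order $1/n$, which leaves a polynomial gap to the upper bound $n^{-1/2-1/(2d)}$.

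We close this gap. The answer depends on the pool size $N$: additional unlabeled objects improve the best average gap at the rate $N^{-1/(2d)}$, until $N$ reaches about $n^d$.

Section 2 fixes the setting. Section 3 places the Discrepancy, the MMD and the average gap in one family of bounds and records what standard methods give. In Section 4 we prove a lower bound in terms of the pool size (contribution 1) and construct query sets that attain it (contribution 2). In Section 5 we show that worst-case and average-case optimality exclude each other (contribution 3). Sections 6 and 7 discuss the results and conclude. The proofs are collected in the supplement.

## 2 Setting and Notation

Let $\mathcal X=[0,1]^d$ with $d\ge2$, and let $P$ be a distribution on $\mathcal X$ with a bounded density $\rho$. We call $P$ *smooth* if $\rho$ is infinitely differentiable and strictly positive on the closed cube.

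Fix $\gamma>1$. The pool $\hat P=\{x_1,\dots,x_N\}$ is an i.i.d. sample from $P$ of size $N=\lceil n^\gamma\rceil$. A *query set* is any subset $\hat Q\subset\hat P$ of size $n$. As in [16], all queries have equal weight.

The hypothesis set $H$ consists of the classifiers $h(x)=\operatorname{sign}(v^Tx+b)$, where $\operatorname{sign}(0)=1$. The prior $\mu$ on $H$ takes $(v,b)$ uniformly from the unit ball of $\mathbb R^{d+1}$. For a hypothesis $h$ and a labeling function $f\in H$, the zero-one loss $L_{\hat Q}(h,f)$ is the fraction of $\hat Q$ on which $h\ne f$. We define $L_{\hat P}$ in the same way and put

$$
\Gamma(h,f)=L_{\hat P}(h,f)-L_{\hat Q}(h,f),\qquad 
\mathrm{disc}_p(\hat P,\hat Q)=\|\Gamma\|_{L^p(\mu\otimes\mu)} .
$$

This quantity is nondecreasing in $p$. Every labeling of the pool by a member of $H$ has positive prior mass, so $\mathrm{disc}_\infty=\max_{h,f}|\Gamma(h,f)|$ is the Discrepancy. We call $\mathrm{disc}_1$ the *Average Discrepancy*. It is the zero-one version of the expectation that is bounded by a nuclear norm in the proof of [16, Theorem 6].

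We write $\ell=\log N$. The constants $c,C>0$ may depend on $d$, $\rho$, $\gamma$ and, where it occurs, $\varepsilon$. "With high probability" means with probability tending to one as $n\to\infty$. A statement with $o(1)$ in an exponent holds with high probability for every fixed tolerance in that exponent. Finally, for $1\le p\le2$ let

$$
\alpha_p=\frac1d+\frac{d-1}{dp},\qquad\text{so that}\qquad \alpha_1=1,\quad \alpha_2=\frac12+\frac1{2d}.
$$

## 3 Theoretical Analysis of Existing Bounds

**Probabilistic Bounds for the Zero-One Loss.** The following elementary observation explains the role of $\mathrm{disc}_p$.

**Theorem 1 (Probabilistic generalization bound).** *Let $1\le p<\infty$ and $1/p+1/q=1$. If $(h,f)$ has density $\tau$ with respect to $\mu\otimes\mu$, then*

$$
\mathbb E\,L_{\hat P}(h,f)\le \mathbb E\,L_{\hat Q}(h,f)+\|\tau\|_q\,\mathrm{disc}_p(\hat P,\hat Q).
$$

*Any objective that can replace $\mathrm{disc}_p$ here, for all $\tau$, is at least $\frac12\mathrm{disc}_p$. Moreover, $2\,\mathrm{disc}_2$ is the MMD for the kernel $K^2$, where $K(x,y)=\mathbb E_{h\sim\mu}\,h(x)h(y)$.*

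The density $\tau$ may depend on $\hat Q$, so $h$ may be the output of a randomized training procedure. By the second statement, a lower bound on $\mathrm{disc}_p$ limits every bound of this form.

The squared kernel parallels [16, Theorem 2], and Bilyk and Lacey [4] proved the corresponding identity on the sphere. Germain et al. [9] also average the gap over pairs of classifiers, but take the absolute value after averaging.

**Bounds That Ignore the Pool Size.** The next theorem adapts standard discrepancy arguments [1, 11, 14] to our setting. It serves as the baseline.

**Theorem 2 (Baseline rates).** *With high probability:*

*(a) every query set satisfies $\mathrm{disc}_p\ge c\,n^{-\alpha_p}/\log n$ for all $1\le p\le 2$;*

*(b) some query set satisfies $\mathrm{disc}_\infty\le C\,n^{-1/2-1/(2d)}\sqrt{\log n}$.*

Thus the minimal MMD and the minimal Discrepancy are both $n^{-1/2-1/(2d)+o(1)}$, whatever the value of $\gamma$. For the Average Discrepancy, the theorem leaves open all exponents between $\alpha_2$ and $1$.

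## 4 Average Discrepancy

**Lower Bound.** Grids show that the exponent in Theorem 2(a) cannot be improved for $p=1$ by looking at the geometry of $n$ points alone. Our main theorem therefore uses the randomness of the pool.

**Theorem 3 (Pool size lower bound).** *Let $P$ have a bounded density and let $1<\gamma<d$. With high probability, every query set satisfies*

$$
\mathrm{disc}_1(\hat P,\hat Q)\ \ge\ \frac{c}{\sqrt n\,N^{1/(2d)}\,\log^4N}.
$$

The proof is a compression argument. Suppose that $\hat Q$ violates the bound. We sample about $n/\log^3N$ hyperplanes or fewer, and show that they suffice to locate half of the queries inside a region of probability at most $n/(20N)$. This region can be described with $o(n)$ bits. However, a random pool does not put $n/2$ objects into any region that is both so small and so simple.

Sampling from an integral representation is Maurey's method [15], and Bruck and Smolensky [6] used it to obtain short descriptions of Boolean functions with small Fourier $\ell_1$ norm. The additional difficulty here is that a hyperplane may pass close to unusually many queries. We sample such hyperplanes more often, and bound the extra cost by the Average Discrepancy itself.

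**Matching Construction.** For smooth distributions the lower bound is attained.

**Theorem 4 (Pool size upper bound).** *Let $P$ be smooth and let $\varepsilon>0$. With high probability there is one query set such that, for all $1\le p\le2$,*

$$
\mathrm{disc}_p(\hat P,\hat Q)\ \le\ \frac{\log^2N}{\sqrt n\,N^{1/(2d)}}+n^{-\alpha_p+\varepsilon}.
$$

We approximate $P$ by a piecewise linear image of a higher-dimensional cube, and push a random lattice through this map. We then match the image points to the pool, and query a random arithmetic progression of lattice indices. The second term is the error of the lattice, in the spirit of [2, 8]. The first term is the cost of the matching, and Theorem 3 shows that no selection rule avoids it.

**Corollary 1 (Exact exponents).** *Let $P$ be smooth. For $1\le p\le2$,*

$$
\min_{\hat Q}\mathrm{disc}_p(\hat P,\hat Q)=n^{-\min\left\{\frac12+\frac{\gamma}{2d},\ \alpha_p\right\}+o(1)} .
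$$

*For $p=1$ and $\gamma<d$, the minimum equals $n^{-1/2}N^{-1/(2d)}$ up to powers of $\log N$.*

A larger pool improves the exponent until $\gamma=2-d+2(d-1)/p$. This threshold equals $d$ for the Average Discrepancy and $1$ for the MMD.

## 5 Comparison of the Active Learners

A pessimistic bound could still select good queries. The next result shows that the Discrepancy does not select the queries that are best on average.

**Corollary 2 (Worst case against average case).** *Let $P$ be smooth and put $\bar\gamma=\min\{\gamma,d\}$.*

*(a) Every query set that minimizes the Discrepancy, even up to a factor $n^{o(1)}$, has $\mathrm{disc}_1=n^{-1/2-1/(2d)+o(1)}$. This exceeds the optimum by the factor $n^{(\bar\gamma-1)/(2d)+o(1)}$.*

*(b) Every query set that minimizes the Average Discrepancy up to a factor $n^{o(1)}$ has $\mathrm{disc}_\infty\ge n^{-1/2+(\bar\gamma-2)/(2d)-o(1)}$.*

*(c) Sets of both kinds occur among the query sets that minimize the MMD up to a factor $n^{o(1)}$.*

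If $\bar\gamma>2$, the sets in (b) have a polynomially larger Discrepancy than random queries, which achieve $n^{-1/2+o(1)}$ or less by the Vapnik–Chervonenkis inequality. The Discrepancy then ranks the best average-case queries below random sampling. Table 1 gives an example.

| Query set | Average Discrepancy | MMD | Discrepancy |
|---|---|---|---|
| Discrepancy minimizer | $n^{-5/8}$ | $n^{-5/8}$ | $n^{-5/8}$ |
| Set from Theorem 4 | $n^{-7/8}$ | $n^{-5/8}$ | at least $n^{-3/8}$ |

*Table 1. Rates for $d=4$ and $N=n^3$, up to factors $n^{o(1)}$.*

## 6 Discussion

The first point concerns scope. Our theorems are about the objectives in generalization bounds, optimized over all batches in a fixed dimension. They do not determine the risk of a particular trained classifier, or the behavior of greedy selection. We have not optimized the logarithmic factors.

Second, the separation between $p=1$ and $p=2$ depends on the loss. For the squared loss, the gap is a quadratic form in $h-f$, and under a Gaussian prior its $L^1$ and $L^2$ norms agree up to a universal constant. For the zero-one loss, a learner can concentrate most of the squared gap on a very small set of classifiers.

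Third, the results apply outside active learning. The quantity $\|D\|_1/n$ in Appendix A.2 is the sliced 1-Wasserstein distance between $\hat P$ and $\hat Q$. We prove our lower bounds for this quantity, and it is at most $C\,\mathrm{disc}_1$. Corollary 1 with $p=1$ therefore also gives the optimal rate for thinning an i.i.d. sample in that distance.

Finally, we do not know whether Theorem 3 remains true when the queries may carry arbitrary weights, or how much smoothness Theorem 4 requires for a given $\gamma$.

## 7 Conclusion

For linear classifiers and smooth distributions, the suspicion of Viering, Krijthe and Loog is correct: an average-case bound for the zero-one loss can be polynomially smaller than the Discrepancy, and attaining it requires different queries. The possible gain is $(N/n)^{1/(2d)}$, up to logarithmic factors, for $N=\lceil n^\gamma\rceil$ with $1<\gamma<d$. Beyond $N=n^d$ its exponent no longer grows.

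# Supplement

Throughout, $n$ is sufficiently large.

## A Background Theory

### A.1 Results Used

**Regular pools.** By the relative Vapnik–Chervonenkis inequality [5, Theorem 5.1], with high probability every ball and every slab $A$ satisfies

$$
|A\cap\hat P|\le 2NP(A)+C\ell .
$$

We call such a pool *regular*.

**Colorings.** Suppose that any $k$ sets of a set system on $m\ge2$ points divide the points into $O(k^d)$ classes. Then there is a $\pm1$ coloring whose sum over each set has modulus $O(m^{1/2-1/(2d)}\sqrt{\log m})$ [14]. This applies to the sets $\{h\ne f\}$, because $k$ of them are determined by $2k$ hyperplanes.

**Matchings.** Let $y_1,\dots,y_m$ be pairwise independent with a common law $P'$ on $\mathcal X$. The 1-Wasserstein distance satisfies

$$
\mathbb E\,W_1\Big(\frac1m\sum_j\delta_{y_j},P'\Big)\le Cm^{-1/d}\log(2m). \tag{1}
$$

Indeed, [17, Proposition 1] gives $W_1(\nu,\nu')\le C\big(2^{-L}+\sum_{l\le L}2^{-l}\sum_A|\nu(A)-\nu'(A)|\big)$, where $A$ runs over the dyadic cubes of side $2^{-l}$. By Cauchy–Schwarz, the inner sum has expectation at most $\sqrt{2^{ld}/m}$. Take $2^L\asymp m^{1/d}$.

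**Campbell's formulas.** For a Poisson process with finite intensity measure $\Lambda$ and a bounded function $z$, the sum $\Sigma$ of $z$ over the process satisfies [10, Chapter 3]

$$
\mathbb E\Sigma=\int z\,d\Lambda,\qquad \operatorname{Var}\Sigma=\int z^2d\Lambda,\qquad \mathbb Ee^{\Sigma}=\exp\int(e^z-1)\,d\Lambda .
$$

### A.2 Reduction to Halfspaces

A classifier drawn from $\mu$ has the form $\operatorname{sign}(\theta^Tx-t)$. Here $\theta$ is uniform on the unit sphere, and $t$ is independent of $\theta$ with density proportional to $(1+t^2)^{-(d+1)/2}$.

For $x\in\mathcal X$, let $\varphi(x)$ be the function $(h,f)\mapsto 1[h(x)\ne f(x)]$. The density of $t$ is bounded, so

$$
\|\varphi(x)-\varphi(y)\|_2^2\le 2\mu\{h:h(x)\neq h(y)\}\le C|x-y|. \tag{2}
$$

Given a query set, put

$$
w_j=1[x_j\in\hat Q]-\frac nN,\qquad D(\theta,t)=\sum_jw_j\,1[\theta^Tx_j<t].
$$

Then $\sum_jw_j=0$, $\sum_jw_j^2\le n$ and $-n\Gamma=\sum_jw_j\varphi(x_j)$.

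Norms and integrals of functions of $(\theta,t)$ refer to the uniform probability measure in $\theta$ and Lebesgue measure in $t\in\mathbb R$. The function $D$ vanishes for $|t|>\sqrt d$, and the prior density of $t$ is bounded below on the remaining interval. With a fixed positive probability, $f$ equals $1$ on all of $\mathcal X$, and in that case $-n\Gamma=D$. Hence

$$
n\,\mathrm{disc}_p\ge c\,\|D\|_p\qquad(1\le p\le2). \tag{3}
$$

### A.3 Reconstruction from Hyperplanes

Let $\psi$ be the real even function with Fourier transform $\hat\psi(\xi)=c_d|\xi|^{(d-1)/2}e^{-\xi^2/8}$. Since $d\ge2$, the function $\hat\psi$ has one integrable weak derivative and $\xi\hat\psi$ has two. Therefore

$$
|\psi(u)|\le C(1+|u|)^{-1},\qquad |\psi'(u)|\le C(1+|u|)^{-2}.
$$

For a scale $0<\delta<1$, put

$$
\psi_{\theta,t}(x)=\psi\Big(\frac{\theta^Tx-t}{\delta}\Big),\qquad k_\delta(x,y)=e^{-|x-y|^2/\delta^2},\qquad Y(\theta,t)=\sum_jw_j\psi_{\theta,t}(x_j).
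$$

For a suitable $c_d>0$,

$$
\iint\psi_{\theta,t}(x)\,\psi_{\theta,t}(y)\,dt\,d\theta=\delta\,k_\delta(x,y). \tag{4}
$$

To see this, apply Plancherel's theorem in $t$ and use polar coordinates. The left side becomes a constant multiple of $\delta\int_{\mathbb R^d}e^{-|\xi|^2/4}e^{i\xi^T(x-y)/\delta}d\xi$.

For $g=\psi$ and for $g=\psi^2$, the derivative $g'$ is integrable and

$$
\sum_jw_j\,g\Big(\frac{\theta^Tx_j-t}{\delta}\Big)=-\int g'(u)\,D(\theta,t+\delta u)\,du .
$$

Minkowski's inequality gives

$$
\|Y\|_p\le C\|D\|_p,\qquad \Big\|\sum_jw_j\psi_{\theta,t}(x_j)^2\Big\|_1\le C\|D\|_1. \tag{5}
$$

Finally, a regular pool satisfies, for all $x,\theta,t$,

$$
\sum_jk_\delta(x,x_j)\le C(N\delta^d+\ell),\qquad \sum_j\psi_{\theta,t}(x_j)^2\le C(N\delta+\ell). \tag{6}
$$

The first bound follows by summing over balls of radii $\delta,2\delta,\dots$ around $x$. The second follows by summing over parallel slabs of width $\delta$.

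## B Proofs

### B.1 Proof of Theorem 1

The bound is Hölder's inequality. For the second statement we may assume $\mathrm{disc}_p>0$. Take $\tau$ proportional to $|\Gamma|^{p-1}1[\Gamma>0]$. The expected gap then equals $\|\tau\|_q\|\Gamma_+\|_p$. The map $h\mapsto-h$ preserves $\mu$ and changes the sign of $\Gamma$, so $\|\Gamma_+\|_p=2^{-1/p}\mathrm{disc}_p$.

For the last statement, write $\Gamma=\frac1{2n}\sum_jw_jh(x_j)f(x_j)$. Then $4\,\mathrm{disc}_2^2=n^{-2}\sum_{i,j}w_iw_jK(x_i,x_j)^2$, which is the squared MMD. ∎

### B.2 Proof of Theorem 2

**(a)** Let the pool be regular and take $\delta=c_0n^{-1/d}$. By (6), a small enough $c_0$ ensures that $\frac nN\sum_jk_\delta(x,x_j)\le\frac1{2e}$ for all $x$.

Let $R$ be a maximal $\delta$-separated subset of $\hat Q$, and put $Y'=\sum_{x\in R}\psi_{\theta,t}(x)$. Every query is within $\delta$ of a point of $R$, so (4) gives

$$
\iint YY'=\delta\sum_{x\in R}\sum_jw_jk_\delta(x,x_j)\ge\delta\Big(\frac ne-\frac{|R|}{2e}\Big)\ge\frac{n\delta}{2e}.
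$$

Separation and (4) give $\|Y'\|_2^2\le Cn\delta$. A slab of width $\delta$ contains at most $C\delta^{1-d}\le C'n\delta$ points of $R$, and $O(1/\delta)$ parallel slabs cover $\mathcal X$. The decay of $\psi$ thus gives $\|Y'\|_\infty\le Cn\delta\log n$.

For the conjugate exponent $q\ge2$, it follows that $\|Y'\|_q\le C(n\delta)^{1/p}\log n$. By Hölder's inequality, $\|Y\|_p\ge c(n\delta)^{1-1/p}/\log n$. Now use (5), (3) and the identity $(1-1/d)(1-1/p)=1-\alpha_p$.

**(b)** We round one binary digit at a time, as in [11]. Take $k_0$ with $2^{k_0}\ge N$. Choose weights $a_j\in[0,1]\cap2^{-k_0}\mathbb Z$ with sum $n$ and $|a_j-n/N|\le2^{-k_0}$.

For $k=k_0,\dots,1$, consider the points for which $2^ka_j$ is odd. Their number is even and at most $2^kn$. Color them as in A.1. The whole cube is one of the sets $\{h\ne f\}$, so we can make the color classes equal in size while at most doubling the coloring bound. Add $2^{-k}$ times the color to each of these weights.

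The weights stay in $[0,1]$, keep their sum, and end as the indicator of a query set. That set satisfies

$$
n\,\mathrm{disc}_\infty\le1+C\sum_{k\ge1}2^{-k}(2^kn)^{\frac12-\frac1{2d}}\sqrt{\log(2^kn)}\le Cn^{\frac12-\frac1{2d}}\sqrt{\log n}.\qquad∎
$$

### B.3 Proof of Theorem 3

Take $\delta=c_1N^{-1/d}$, with $c_1$ so small that

$$
\int k_\delta(x,y)\,dP(x)\le\frac1{160N}\quad\text{for all }y. \tag{7}
$$

Because $\gamma<d$, the product $n\delta$ grows as a positive power of $n$. Put

$$
B=2\|\psi\|_\infty,\qquad\lambda=12\ell,\qquad m=\lfloor n/\ell^2\rfloor .
$$

**Step 1: small, simple regions contain few pool points.** Consider the functions $z-z^2$ on $\mathcal X$, where $z=a\psi_{\theta,t}$ and $|a|\le1/B$. They are $C/\delta$-Lipschitz in the parameters $(a,\theta,t)$, and those with $|t|>N^2$ are uniformly within $1/N$ of zero. This class therefore has a $1/N$-net $\mathcal G$ in the supremum norm with $|\mathcal G|\le N^C$.

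Let $\mathcal E$ be the family of all sets

$$
E=\{x\in\mathcal X:\tilde T(x)\ge\lambda/3\}\quad\text{with}\quad P(E)\le\frac n{20N},
$$

where $\tilde T$ is a sum of at most $m$ members of $\mathcal G$, repetitions allowed. This family does not depend on the pool, and $|\mathcal E|\le e^{Cn/\ell}$.

For each $E\in\mathcal E$, the count $|E\cap\hat P|$ is binomial with mean at most $n/20$. By the Chernoff bound, it reaches $n/2$ with probability at most $(e/10)^{n/2}$. A union bound shows that, with high probability,

$$
|E\cap\hat P|<n/2\quad\text{for all }E\in\mathcal E. \tag{8}
$$

Fix a regular pool that satisfies (8). By (3), it suffices to derive a contradiction from the existence of a query set with

$$
\Delta:=\|D\|_1\le\sqrt{n\delta}\,/\ell^4. \tag{9}
$$

**Step 2: a function that detects the queries.** Using (4), define

$$
G(x)=\sum_jw_jk_\delta(x,x_j)=\frac1\delta\iint Y(\theta,t)\,\psi_{\theta,t}(x)\,dt\,d\theta .
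$$

For $x\in\hat Q$, (6) gives $G(x)\ge1-Cn\ell/N$. Also $G(x)\le\sum_{y\in\hat Q}k_\delta(x,y)$ for every $x$. By (7) and Markov's inequality,

$$
G\ge\frac12\ \text{ on }\hat Q,\qquad P\Big(G>\frac14\Big)\le\frac n{40N}. \tag{10}
$$

**Step 3: the sampling intensity.** The function

$$
s(\theta,t)=\sum_{x\in\hat Q}\psi_{\theta,t}(x)^2
$$

measures how many queries lie near a hyperplane. Put $u(\theta,t)=|\sum_jw_j\psi_{\theta,t}(x_j)^2|$. Since $N\delta\ge\ell$, equations (6) and (5) give

$$
s\le Cn\delta+u,\qquad\|u\|_1\le C\Delta,\qquad\|Y\|_1\le C\Delta .
$$

By (4), (6) and $|w_iw_j|\le(w_i^2+w_j^2)/2$,

$$
\|Y\|_2^2=\delta\sum_{i,j}w_iw_jk_\delta(x_i,x_j)\le Cn\delta\ell .
$$

Define a measure on hyperplanes by

$$
d\Lambda=\frac\lambda\delta\,|Y|\,(B+\sqrt s)\,dt\,d\theta .
$$

By Cauchy–Schwarz, its total mass $M$ satisfies

$$
M\le\frac{C\ell}\delta\Big(\sqrt{n\delta}\,\|Y\|_1+\|Y\|_2\|u\|_1^{1/2}\Big)
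\le C\ell\sqrt{\frac n\delta}\,\big(\Delta+\sqrt{\ell\Delta}\big)\le\frac{Cn}{\ell^3}. \tag{11}
$$

The last inequality uses (9) and the polynomial growth of $n\delta$.

**Step 4: sampling a short description.** Draw a Poisson process of pairs $(\theta,t)$ with intensity $\Lambda$. To each pair attach the function

$$
z_{\theta,t}(x)=\frac{\operatorname{sign}Y(\theta,t)}{B+\sqrt{s(\theta,t)}}\,\psi_{\theta,t}(x),
$$

which is bounded by $1/2$ in modulus. Let $T(x)=\sum\big(z_{\theta,t}(x)-z_{\theta,t}(x)^2\big)$, summed over the process. Writing $V(x)=\int z_{\theta,t}(x)^2d\Lambda$, we have

$$
\int z_{\theta,t}(x)\,d\Lambda=\lambda G(x),\qquad\sum_{x\in\hat Q}V(x)=\frac\lambda\delta\iint\frac{|Y|\,s}{B+\sqrt s}\le M .
$$

Each of the following three events has probability $1-o(1)$ over the process.

*(i) The process has at most $m$ points.* This follows from (11) and Markov's inequality.

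*(ii) At least $n/2$ queries satisfy $T(x)\ge\lambda/2-1$.* By Campbell's formulas,

$$
\mathbb E\sum_{x\in\hat Q}|T(x)-\lambda G(x)|\le\sum_{x\in\hat Q}\big(\sqrt{V(x)}+V(x)\big)\le\sqrt{nM}+M=o(n).
$$

Apply Markov's inequality and the first part of (10).

*(iii) $P(T\ge\lambda/3-1)\le n/(20N)$.* For $|z|\le1/2$ we have $e^{z-z^2}\le1+z$. Campbell's exponential formula therefore gives $\mathbb Ee^{T(x)}\le e^{\lambda G(x)}$ for every $x$. If $G(x)\le1/4$, then

$$
\Pr\big[T(x)\ge\lambda/3-1\big]\le e^{1-\lambda/12}=e/N .
$$

By Fubini's theorem and Markov's inequality, the set $\{G\le1/4,\ T\ge\lambda/3-1\}$ has $P$-measure at most $n/(40N)$, except with probability at most $40e/n$. Add the second part of (10).

**Step 5: the contradiction.** Fix an outcome for which (i), (ii) and (iii) hold. Replace each summand of $T$ by a nearest member of $\mathcal G$. The resulting function $\tilde T$ satisfies $|\tilde T-T|\le m/N\le1$ on $\mathcal X$.

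By (i) and (iii), the set $E=\{\tilde T\ge\lambda/3\}$ belongs to $\mathcal E$. By (ii) and $\lambda/2-2\ge\lambda/3$, it contains at least $n/2$ queries. This contradicts (8). ∎

### B.4 Proof of Theorem 4

Fix an integer $r>\max\{2,2\gamma/\varepsilon\}$, and put $J=\lceil N^{1/(rd)}\rceil$ and $\kappa=1+rd$. We write $\mathrm e(u)=e^{2\pi iu}$.

**Step 1: a piecewise linear description of $P$.** Divide $\mathcal X$ into $J^d$ equal cubes. On the cube with lower corner $x_0$, use the coordinates $x=x_0+y/J$ with $y\in[0,1]^d$. The Taylor polynomial of $\rho$ of degree $r-1$ at $x_0$ has error $O(J^{-r})=O(N^{-1/d})$ on this cube. It equals $\rho(x_0)$ plus a polynomial in $y$ with coefficients $O(1/J)$.

For $1\le i\le r$, let

$$
\beta_i(y)=r\binom{r-1}{i-1}y^{i-1}(1-y)^{r-i}.
$$

This is the density of the $i$th smallest of $r$ independent uniform variables. These Bernstein polynomials form a basis of the polynomials of degree less than $r$, and their sum is $r$. In the product basis $\beta_{i_1}(y_1)\cdots\beta_{i_d}(y_d)$, the Taylor polynomial therefore has coefficients $r^{-d}\rho(x_0)+O(1/J)$, which are positive. After normalization, we obtain a mixture of $(rJ)^d$ product distributions within total variation distance $O(N^{-1/d})$ of $P$.

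The mixture is the image of the uniform distribution under a map $\Phi:[0,1)^\kappa\to\mathcal X$, defined as follows. The first coordinate selects the component $(x_0,i_1,\dots,i_d)$ through a partition of $[0,1)$ into intervals. The other coordinates form $d$ groups of size $r$. We let $y_k$ be the $i_k$th smallest entry of group $k$, and set $\Phi=x_0+y/J$.

Fixing the interval and the order within each group, with ties broken by index, partitions $[0,1)^\kappa$ into at most $CJ^d$ pieces. Each piece is defined by at most $\kappa+1$ linear inequalities, and $\Phi$ is affine on it.

For a prime $m\le N$, identify the grid $\Omega=\{0,\frac1m,\dots,\frac{m-1}m\}^\kappa$ with $\mathbb Z_m^\kappa$. Let $P_m$ be the image under $\Phi$ of the uniform distribution on $\Omega$. Rounding a uniform point down to $\Omega$ changes the component with probability at most $(rJ)^d/m$. Otherwise it moves $\Phi$ by at most $C/m$. Hence

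$$
W_1(P_m,P)\le C\big(N^{-1/d}+J^d/m\big). \tag{12}
$$

**Step 2: Fourier norms.** For a function $F$ on $\mathbb Z_m^\kappa$, let $\|F\|_A$ be the sum of the moduli of its coefficients in the expansion in characters. This norm is submultiplicative. Summing a geometric series in each coordinate shows that $z\mapsto\mathrm e(\xi^Tz)$ has norm at most $C\ell^\kappa$ on $\Omega$, uniformly over $\xi\in\mathbb R^\kappa$.

Next consider an open or closed halfspace. Its grid points can be strictly separated from the other grid points. So the linear system that requires $v^T(mz)+b\ge1$ on the former and $v^T(mz)+b\le-1$ on the latter is feasible. Its coefficients are integers of modulus at most $m$. By Cramer's rule and clearing denominators, it has an integer solution $(v,b)$ with entries of modulus at most $Cm^{\kappa+1}$.

The integer $y=v^T(mz)+b$ then satisfies $|y|\le W$ on $\Omega$ for some integer $W\le N^C$, and

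$$
1[y\ge1]=\int_0^1\mathrm e(\xi y)\sum_{k=1}^W\mathrm e(-\xi k)\,d\xi .
$$

The sum is a Dirichlet kernel, with $L^1$ norm $O(\ell)$. Every halfspace indicator thus has norm at most $C\ell^{\kappa+1}$.

Now sum over the pieces of $\Phi$, and use submultiplicativity together with $1[h\ne f]=(1-hf)/2$. For all $\xi\in\mathbb R^d$ and $h,f\in H$, we obtain

$$
\|\mathrm e(\xi^T\Phi)\|_A\le A_0,\qquad\|1[h\ne f]\circ\Phi\|_A\le A_0,\qquad\text{where }A_0=CN^{1/r}\ell^C. \tag{13}
$$

**Step 3: the selection.** Repeated use of Bertrand's postulate writes $N$ as a sum of $O(\ell)$ primes and possibly a single $1$. Split the pool by index into blocks of these sizes. Give a block of size $m$ a budget $n'\in\{\lfloor nm/N\rfloor,\lceil nm/N\rceil\}$, so that the budgets sum to $n$. A block of size one is queried if its budget is one.

Consider a block of prime size $m$. Draw $g_0,g_1$ independently and uniformly from $\mathbb Z_m^\kappa$, and put

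$$
y_j=\Phi(g_0+jg_1),\qquad j\in\mathbb Z_m .
$$

These points are pairwise independent with law $P_m$. Index the objects of the block as $x_j$, $j\in\mathbb Z_m$, so that $\sum_j|x_j-y_j|$ is minimal. This sum is $m$ times the $W_1$ distance between the two empirical measures. By (1), (12) and $J^d\le C\sqrt N$,

$$
\mathbb E\sum_j|x_j-y_j|\le CN^{1-1/d}\ell. \tag{14}
$$

Independently, draw $a\in\mathbb Z_m$ and $b\in\mathbb Z_m\setminus\{0\}$ uniformly. Query the $n'$ distinct objects with indices in

$$
S=\{a+b,\ a+2b,\ \dots,\ a+n'b\},
$$

and put $\omega_j=1[j\in S]-n'/m$. We need two properties of this choice.

First, $S$ contains each point and each pair with the same probability as a uniformly random $n'$-subset. For vectors $u_j$ in a Hilbert space, with mean $\bar u$, this gives

$$
\mathbb E_{a,b}\Big\|\sum_j\omega_ju_j\Big\|^2=\frac{n'(m-n')}{m(m-1)}\sum_j\|u_j-\bar u\|^2\le\frac{n'}m\sum_j\|u_j\|^2. \tag{15}
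$$

Second, every function $F:\mathcal X\to\mathbb C$ satisfies

$$
\mathbb E_{a,b}\Big|\sum_j\omega_jF(y_j)\Big|\le C\ell\,\|F\circ\Phi\|_A. \tag{16}
$$

To prove (16), expand $F\circ\Phi$ in characters. Along $g_0+jg_1$, a character is a constant of modulus one times $\mathrm e(kj/m)$ for some $k\in\mathbb Z_m$. If $k=0$, its sum against $\omega$ is zero. Otherwise the sum has modulus $|\sum_{i=1}^{n'}\mathrm e(kbi/m)|\le1/|\sin(\pi kb/m)|$, whose mean over $b$ is $O(\ell)$.

**Step 4: the error of one block.** Write $\sum_j\omega_j\varphi(x_j)=U+Z$, where

$$
U=\sum_j\omega_j\big(\varphi(x_j)-\varphi(y_j)\big),\qquad Z=\sum_j\omega_j\varphi(y_j).
$$

We have $n'/m\le n/N+1/m$ and $|x_j-y_j|\le\sqrt d$. So (15), (2) and (14) give

$$
\mathbb E\|U\|_2^2\le C\big(nN^{-1/d}\ell+1\big). \tag{17}
$$

Applying (16) and (13) for each pair $(h,f)$ and integrating gives

$$
\mathbb E\|Z\|_1\le C\ell A_0. \tag{18}
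$$

For $\|Z\|_2$ we use Bernstein's classical argument on absolutely convergent Fourier series. Extend $\varphi$ by reflection to an $L^2(\mu\otimes\mu)$-valued function of period $2$ in each variable. It still satisfies $\|\varphi(x)-\varphi(y)\|_2^2\le C|x-y|$. Parseval's identity, applied to its differences under coordinate shifts of length $2^{-l-1}$, gives

$$
\sum_{2^l\le|\xi|_\infty<2^{l+1}}\|\hat\varphi(\xi)\|_2^2\le C2^{-l}.
$$

Put $R=\lceil n^{1/d}\rceil$. Cauchy–Schwarz on each shell yields $\sum_{|\xi|_\infty\le R}\|\hat\varphi(\xi)\|_2\le CR^{(d-1)/2}$.

Let $\varphi_R$ be the Fejér mean of $\varphi$ of order $R$ in each variable. Since $\varphi$ is Hölder continuous with exponent $1/2$, we have $\sup_x\|\varphi(x)-\varphi_R(x)\|_2\le CR^{-1/2}$. Apply (16) and (13) to each frequency of $\varphi_R$, and apply (15) to $\varphi-\varphi_R$. This gives

$$
\mathbb E\|Z\|_2\le C\ell A_0R^{(d-1)/2}+C\sqrt{n/R}\le C\ell A_0\,n^{(d-1)/(2d)}. \tag{19}
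$$

**Step 5: combining the blocks.** Let $\hat Q$ be the union of the selections. Let $U^*$ and $Z^*$ be the sums of $U$ and $Z$ over the blocks of prime size. Within each such block, $\sum_j|w_j-\omega_j|=|n'-nm/N|\le1$. A block of size one contributes at most $1$ to $n|\Gamma|$. Therefore

$$
n\,\mathrm{disc}_p\le\|U^*\|_2+\|Z^*\|_p+C\ell\qquad(1\le p\le2). \tag{20}
$$

There are $O(\ell)$ blocks, and $\gamma/r<\varepsilon/2$. By (17), (18), (19) and Markov's inequality, with high probability over the pool and the selection,

$$
\|U^*\|_2\le\ell^2\big(\sqrt{nN^{-1/d}}+1\big),\qquad\|Z^*\|_1\le n^{\varepsilon/2},\qquad\|Z^*\|_2\le n^{\frac\varepsilon2+\frac{d-1}{2d}}.
$$

On this event, for all $p\in[1,2]$,

$$
\|Z^*\|_p\le\|Z^*\|_1^{2/p-1}\|Z^*\|_2^{2-2/p}\le n^{1-\alpha_p+\varepsilon/2}.
$$

Substitute these bounds into (20). Since $\alpha_p\le1$, the terms $\ell^2+C\ell+n^{1-\alpha_p+\varepsilon/2}$ sum to at most $n^{1-\alpha_p+\varepsilon}$. Dividing by $n$ proves the theorem. ∎

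### B.5 Proof of Corollary 1

Theorem 4 gives the upper bound. For $\gamma<d$, the lower bound follows from Theorem 2(a), Theorem 3 and $\mathrm{disc}_p\ge\mathrm{disc}_1$. For $\gamma\ge d$, the minimum in the exponent is $\alpha_p$, so Theorem 2(a) suffices.

If $p=1$ and $\gamma<d$, choose $\varepsilon<\frac12-\frac\gamma{2d}$. The first term in Theorem 4 then dominates, and it matches Theorem 3 up to powers of $\log N$. ∎

### B.6 Proof of Corollary 2

By Hölder's inequality and Theorem 2(a), every query set satisfies

$$
\mathrm{disc}_1\cdot\mathrm{disc}_\infty\ \ge\ \mathrm{disc}_2^2\ \ge\ c\,n^{-1-1/d}/\log^2n. \tag{21}
$$

A set as in (a) has $\mathrm{disc}_\infty\le n^{-1/2-1/(2d)+o(1)}$ by Theorem 2(b). This bounds $\mathrm{disc}_1$ from above, and (21) gives the matching bound from below. By Corollary 1, the optimal Average Discrepancy is $n^{-1/2-\bar\gamma/(2d)+o(1)}$. This proves (a), and inserting the optimal value into (21) proves (b).

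For (c), a set as in (a) has $\mathrm{disc}_2\le\mathrm{disc}_\infty\le n^{-\alpha_2+o(1)}$. Theorem 4 supplies a set that attains the optimal exponents for $p=1$ and $p=2$ at the same time. ∎
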